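# Deep softmax classifiers with many classes: exact generalization dynamics and the threshold for negative transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form theories of generalization dynamics in deep linear networks rely on the square loss. Lee and Ndirango proposed that Derrida's random energy model should extend these theories to softmax classifiers and multitask learning. We carry out this program rigorously, with finite data, any depth and an initialization that knows nothing about the teachers. We treat a symmetric family of teachers with general spectra. The input dimension $d$ and then the number of classes $K$ tend to infinity, with on the order of $Kd/\ln K$ examples per task.

In this limit, cross-entropy training is least-squares training against the class means, with two modifications: a freezing transition at unit weight norm, and a halt when the residual reaches the sampling noise. For exchangeable tasks, training then resumes on times polynomial in $K$, and we solve this phase as well. With scarce data and small initial weights, we obtain the multitask benefit in closed form. An auxiliary task helps exactly when the product of its relatedness and its cleanliness exceeds an explicit threshold. Below the threshold it can erase up to half of what the main task would have learned alone.

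## 1 Introduction

Much of our quantitative understanding of generalization during training comes from deep linear networks with the square loss. Their dynamics reduce to a few equations for singular values [2], from which one can compute learning curves, stopping times and transfer between tasks [3]. Classifiers, however, are trained with softmax outputs and cross-entropy. The gradient then depends nonlinearly on every training example, and the reduction is lost. This is an obstacle to answering a basic question of multitask learning [5]: when does an auxiliary task help?

Lee and Ndirango [1] observed that a softmax layer with Gaussian inputs resembles the random energy model (REM) [4]. They derived singular value equations by using the infinite-data gradient, approximating the averaged softmax Jacobian by an isotropic matrix, and initializing the student along the teacher's singular vectors. They also bounded the multitask benefit by convexity. Their experiments show that clean auxiliary tasks of low relatedness are harmful, while noisy ones are ignored. Their analysis does not give the size of the benefit or the point where it changes sign.

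Other work covers parts of this problem. For a fixed number of outputs, dynamical mean-field theory describes finite-sample training by implicit stochastic integral equations [6, 7], and static learning curves are known for multiclass teachers [8]. Garrod et al. [9] reduce two-layer cross-entropy dynamics to singular values for orthogonal inputs and a Hadamard initialization, in a model without test data. Single-layer softmax students have been studied with infinite data or online updates [10, 11, 12], and online auxiliary learning with the square loss [13]. Closest in scaling are the capacity results for linear associative memories [14, 15]. There too the parameter count is compared with $2n\ln K$, and correct scores must clear an extreme-value threshold. Those results are static and concern memorization.

We give explicit finite-sample training and test curves for deep multitask softmax classifiers. To our knowledge these are the first such results. Section 2 sets up the model. Section 3 states the two theorems on training dynamics, and Section 4 computes the multitask benefit. Section 5 discusses limitations. All proofs are in the appendices.

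## 2 Theoretical Underpinnings

There are $T$ tasks with $K$ classes each, and we put $\beta=\sqrt{2\ln K}$. Let $H\subset\mathbb R^K$ be the space of vectors summing to zero, let $P$ project onto it, and let $\bar e_c=Pe_c$. A common shift of the logits changes neither argmax nor softmax. We therefore take weight matrices with columns in $H$, or in $H^T$ when one block per task is stacked. Writing $\dagger$ for the transpose, we use

$$\langle V,V'\rangle=\frac{\operatorname{Tr}(V^\dagger V')}{K-1},\qquad \|V\|^2=\langle V,V\rangle .$$

### 2.1 Teacher Networks

Fix an integer $k\ge1$. We split $H$ into $k$ *bands* of equal dimension, with orthogonal projections $P_1,\dots,P_k$.

- If $k=1$, then $P_1=P$ and $K$ is arbitrary.
- If $k>1$, then $K$ runs over primes congruent to $1$ modulo $2k$. The matrix $P_j$ projects onto the Fourier modes of $\mathbb Z_K$ whose frequencies lie in the $j$-th coset of the nonzero $k$-th powers.

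A block matrix is *banded* if each of its $K\times K$ blocks is a linear combination of the $P_j$.

Task $\tau$ has a clean teacher $\bar W_\tau$ and a noisy teacher $\hat\Sigma_\tau$, both $K\times d$ and of norm one. **We assume that the Gram matrix of the stack $(\bar W;\hat\Sigma)$ is banded, with coefficients independent of $K$ and $d$.** This fixes the left singular subspaces. The singular values, which may vanish, and the overlaps between tasks can be chosen band by band.

Each task has its own $n_\tau$ independent inputs $x_\mu\sim N(0,I_d)$, with labels $y_\mu=\operatorname{argmax}\hat\Sigma_\tau x_\mu$. As in [1], test labels come from $\bar W_\tau$. We measure the scarcity of data by

$$\sigma_\tau^2=\lim_{d\to\infty}\frac{Kd}{2n_\tau\ln K}\in(0,\infty).$$

### 2.2 Student Network

The student has $L\ge2$ weight layers $\theta=(W^{(1)},\dots,W^{(L)})$ and composite weight $W=W^{(L)}\cdots W^{(1)}$. Each hidden layer has width $T(K-1)$ and is identified with $H^T$. The first $L-1$ layers form the shared trunk, and the blocks of $W^{(L)}$ are the heads. The prediction for task $\tau$ is $\operatorname{softmax}(\beta W_\tau x)$.

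We initialize with $W^{(l)}=\varepsilon I$ for $l\ge2$ and $W^{(1)}=\varepsilon O$. Here $\varepsilon>0$, $OO^\dagger=I$ on $H^T$, and the rows of $O$ are orthogonal to those of all teachers. Up to rotations of the hidden layers, this is the large-$d$ form of random orthogonal initialization.

Let $\mathcal L^{\rm train}_\tau$ and $\mathcal L^{\rm test}_\tau$ be the mean cross-entropies. The student follows the gradient flow, with respect to $\langle\cdot,\cdot\rangle$, of

$$\mathcal L=\beta^{-2}\sum_\tau\mathcal L_\tau^{\rm train}.$$

The parameters $T,L,k,\varepsilon,\sigma_\tau$ are fixed. We write $X\to0$ or $X=o(1)$ if $\lim_{K}\limsup_{d}\Pr(|X|>\gamma)=0$ for all $\gamma>0$. We write $o_d(1)$ for a term that vanishes in probability as $d\to\infty$ at fixed $K$.

## 3 Training Dynamics

Let $x_{\mu\perp}$ be the part of $x_\mu$ orthogonal to the rows of the teachers and of $O$. Define

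$$Z_\tau=\frac{K}{\beta n_\tau}\sum_\mu\bar e_{y_\mu}x_{\mu\perp}^\dagger,\qquad M=\hat\Sigma+Z. \tag{1}$$

As $d\to\infty$, $ZZ^\dagger$ tends to $\operatorname{diag}(\sigma_\tau^2P)$. We adjust $Z$ by $o_d(1)$ within its row space to make this exact. The proof of Lemma 3 shows that $M_\tau$ is, up to $o(1)$, the matrix of empirical class means divided by $\beta$. Finite data thus acts as additional teacher noise of size $\sigma_\tau$.

The REM free energy is $\varphi(a)=(1+a^2)/2$ for $a\le1$, and $\varphi(a)=a$ in the frozen phase $a\ge1$. Put $f_\tau(W)=\varphi(\|W_\tau\|)-\langle W_\tau,M_\tau\rangle$. Equivalently,

$$2f_\tau(W)=\|W_\tau-M_\tau\|^2-\sigma_\tau^2-(\|W_\tau\|-1)_+^2 . \tag{2}$$

Let $\theta^*(t)$ be the subgradient flow of $\sum_\tau[f_\tau]_+$ from the student's initialization. This function of $\theta$ is nonnegative and locally semiconvex, so the flow exists for all time and is unique [19]. Its upper layers are banded, and its first layer is $\Lambda M+\Lambda'O$ with $\Lambda,\Lambda'$ banded. It is therefore a finite-dimensional system whose coefficients depend on neither $K$ nor $d$.

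**Theorem 1.** *Fix $t_0<\infty$. Uniformly for $t\le t_0$, we have $\|\theta(t)-\theta^*(t)\|\to0$ and*

$$\frac{\mathcal L^{\rm train}_\tau}{\ln K}=[2f_\tau(W)]_++o(1),\qquad \frac{\mathcal L^{\rm test}_\tau}{\ln K}=\|W_\tau-\bar W_\tau\|^2-(\|W_\tau\|-1)_+^2+o(1). \tag{3}$$

For one task in the unfrozen phase, the student runs least squares against $M$ and halts when $\|W-M\|=\sigma$. This is the stopping rule known as Morozov's discrepancy principle [16]. Cross-entropy applies it without being told the noise level.

After the halt the gradient is polynomially small in $K$, but learning is not over. Call the tasks *exchangeable* if the $n_\tau$ are equal and $\hat\Sigma\hat\Sigma^\dagger$ is invariant under permutations of the tasks. A single task is always exchangeable.

In this case let $\Pi_i$ run over the nonzero projections $J\otimes P_j$ and $(I-J)\otimes P_j$, where $J$ averages over tasks. We call these the *modes*. Then $MM^\dagger=\sum_i\lambda_i\Pi_i$ with $\lambda_i\ge\sigma^2$. Let $\kappa_i$ be the rank of $\Pi_i$ divided by $T(K-1)$. Starting from $u_i=0$ and $v_i=\varepsilon$, solve

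$$\frac{du_i}{ds}=w_i^{L-1}\Big(\sqrt{\lambda_i}-\frac{w_i^{L-1}u_i}{\max(1,a)}\Big),\qquad \frac{dv_i}{ds}=-\frac{w_i^{2L-2}v_i}{\max(1,a)}, \tag{4}$$

where $w_i=(u_i^2+v_i^2)^{1/2}$ and $a^2=\sum_i\kappa_iw_i^{2L}$. Set

$$W^\circ(s)=\sum_iw_i^{L-1}\Pi_i\Big(\frac{u_i}{\sqrt{\lambda_i}}M+v_iO\Big).$$

All the $f_\tau(W^\circ(s))$ have a common value $f^\circ(s)$.

**Theorem 2.** *Let the tasks be exchangeable. On the maximal interval of existence of (4), $f^\circ$ decreases strictly to $-\infty$. Fix $\nu>0$, and define $s_\nu$ by $2f^\circ(s_\nu)=-\nu$. Let $\Omega(t)$ be the mean probability that the student assigns to wrong labels on the training data, and let $s(t)=\int_0^t\Omega$. Then*

$$s(K^\nu)\to s_\nu,\qquad \sup_{t\le K^\nu}\|W(t)-W^\circ(s(t))\|\to0,$$

*and (3) holds uniformly for $t\le K^\nu$.*

Equation (4) is a rigorous, finite-sample counterpart of the training aligned equations of [1]. The role of their function $g$ is played by $1/\max(1,a)$, and no alignment with the teacher is assumed at initialization.

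## 4 Multitask Generalization Dynamics

### 4.1 Task Relatedness

We now take a main task $A$ and an auxiliary task $B$ with equal amounts of data. As in the experiments of [1], each teacher has a flat spectrum and relatedness is a scalar $r\in[0,1]$. Thus $k=1$ and

$$\bar W_A\bar W_B^\dagger=rP,\qquad \hat\Sigma_\tau=\eta_\tau\bar W_\tau+\sqrt{1-\eta_\tau^2}\,\Xi_\tau .$$

The noise matrices satisfy $\Xi_\tau\Xi_\tau^\dagger=P$. Their row spaces are orthogonal to each other and to the clean teachers. We call $\eta_\tau\in(0,1]$ the *cleanliness* of task $\tau$. A teacher with singular value $\bar s$ and entrywise noise variance $\hat\sigma^2/d$ has $\eta=\bar s/\sqrt{\bar s^2+\hat\sigma^2}$ at large $d$.

Since $\hat\Sigma_A\hat\Sigma_B^\dagger=r\eta_A\eta_BP$, the tasks are exchangeable even when $\eta_A\ne\eta_B$.

### 4.2 Multitask Benefit

Let $\widetilde{\mathcal L}_A$ be the test loss of a student trained on $A$ alone. Let $\mathcal L_{A|B}$ be the test loss on $A$ under joint training. We use the definition of [1, 3], with any polynomial horizon $\nu\ge1$:

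$$MT_{A\leftarrow B}=\min_{t\le K^\nu}\widetilde{\mathcal L}_A(t)-\min_{t\le K^\nu}\mathcal L_{A|B}(t).$$

**Theorem 3.** *Put $q=r\eta_B$ and $\mathcal E=1-\eta_A^2/(1+\sigma^2)$. The following hold at every depth $L\ge2$, with $\varepsilon\to0$ taken last.*

1. *The optimal single-task loss divided by $\ln K$ tends to $\mathcal E$ as $\varepsilon\to0$. If $\eta_A=1$, the limiting loss at time $K^{\nu'}$ is uniquely minimized at $\nu'=\mathcal E$.*
2. *For fixed $\varepsilon$, $MT_{A\leftarrow B}/\ln K\to m_\varepsilon(q)$. The limit depends on task $B$ only through $q$, is continuous in $q$, and satisfies $m_\varepsilon(0)=0$.*
3. *If $\sigma\ge1$ and $q>0$, then*

$$\lim_{\varepsilon\to0}m_\varepsilon(q)=\frac{(\eta_A+q)^2}{2(1+\sigma^2+\eta_Aq)}-\frac{\eta_A^2}{1+\sigma^2}. \tag{5}$$

*The right side of (5) increases with $q$. It is positive if and only if*

$$\frac{r\,\eta_B}{\eta_A}>\sqrt{1+\mathcal E^2}-\mathcal E. \tag{6}$$

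**Table 1: Consequences of Theorem 3 for scarce data ($\sigma\ge1$).**

| | auxiliary task | initialization | effect on $MT_{A\leftarrow B}/\ln K$ |
|---|---|---|---|
| (a) | $r=0$ | any $\varepsilon$ | zero |
| (b) | $\eta_B\to0$ | fixed $\varepsilon$ | tends to zero |
| (c) | $r\eta_B>0$, below the threshold | small $\varepsilon$ | negative |
| (d) | above the threshold | small $\varepsilon$ | positive |

For a clean task, part 1 says that the optimal stopping time and the optimal test perplexity are the same power of $K$. The best model appears long after the training loss has become negligible.

The threshold (6) depends only on the loss that the main task attains alone. It lies between $\sqrt2-1$ and $(\sqrt5-1)/2$. As $q\downarrow0$, (5) tends to $-(1-\mathcal E)/2$, so half of the single-task improvement over chance is lost.

The cause is visible in (4). Any positive overlap makes the sum of the two tasks the fastest mode. With scarce data, that mode alone fits both training sets, and the difference between the tasks is not learned within the horizon.

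For small fixed $\varepsilon$, the benefit is therefore not monotone in relatedness. Rows (b) and (c) also give a mechanism for the observation in [1] that, at low relatedness, noisy tasks are ignored and clean ones do harm.

## 5 Discussion and future directions

With many classes, the REM analogy of [1] becomes an exact reduction of cross-entropy training to a least-squares system with freezing and halting. Four limitations remain.

- The teachers are banded. We use their symmetry to control operator norms along the true trajectory. We expect the same equations for random left singular vectors, but have not proved this. Teachers of bounded rank are not covered.
- The limit $d\to\infty$ precedes $K\to\infty$. Losses are determined to leading order in $\ln K$, without rates.
- For tasks that are not exchangeable, we describe only bounded times.
- For $\sigma<1$, the benefit is determined by the four-dimensional system (4), but we give no closed form.

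# Appendices

## Notation

- Constants $C,c>0$ do not depend on $K$ or $d$ unless stated otherwise.
- $\|V\|_{\rm row}$ is the largest Euclidean norm of a row of $V$. The operator and unnormalized Frobenius norms are $\|V\|_{\rm op}$ and $\|V\|_F$.
- $\operatorname{avg}$ is an average over training examples. In Appendix A it is taken within one task.
- For $h\in\mathbb R^K$, put $\xi(h,y)=\beta^{-2}\ln\sum_{c\ne y}e^{\beta(h_c-h_y)}$. For an example $\mu$ of task $\tau$, put $\xi_\mu(W)=\xi(W_\tau x_\mu,y_\mu)$. This is convex in $W$.
- The loss of example $\mu$ is $\ln(1+e^{\beta^2\xi_\mu})=\beta^2[\xi_\mu]_++O(1)$. The probability assigned to its wrong labels is $\omega_\mu=(1+e^{-\beta^2\xi_\mu})^{-1}$.
- $\Gamma=\nabla_W\mathcal L$ has blocks $\Gamma_\tau=\operatorname{avg}\omega_\mu\nabla\xi_\mu$.

## A Teacher-Student Setup

### A.1 Banded matrices

Let $\mathcal G$ be the symmetric group if $k=1$. Otherwise let it be the group of maps $c\mapsto ac+b$ of $\mathbb Z_K$, with $a$ a nonzero $k$-th power. In both cases $\mathcal G$ is transitive on classes.

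The matrices on $H$ that commute with $\mathcal G$ are exactly the combinations of the $P_j$. For $k>1$, translations force such a matrix to be a Fourier multiplier, and dilations make the multiplier constant on cosets. The $P_j$ are real because $-1$ is a $k$-th power.

Each $P_j$ has constant diagonal $(K-1)/(kK)$, which is also the squared norm of each row. Each off-diagonal value occurs at least $(K-1)/k$ times in its row, so it has size at most $K^{-1/2}$.

If $VV^\dagger$ is banded, the rows within each block of $V$ have equal norms. Every nonzero eigenvalue of $VV^\dagger$ has multiplicity at least $(K-1)/k$, so

$$\|V\|_{\rm row}\le\|V\|_{\rm op}\le\sqrt k\,\|V\|. \tag{7}$$

### A.2 A REM with correlated energies

We use the following case of [17, Theorem 1]. Let $h$ be a centered Gaussian vector whose covariance is at most $p$ times its diagonal part, in the positive semidefinite order. Then for $F\ge0$,

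$$\mathbb E\prod_cF(h_c)\le\prod_c\big(\mathbb EF(h_c)^p\big)^{1/p}.$$

**Lemma 1.** *Fix $R\ge1$ and $\gamma\in(0,1/2)$. Let $h\in\mathbb R^K$ be centered Gaussian, with all variances equal to $a^2\ge\gamma^2$ and covariance at most $R^2I$. Put $b=\min(a,1-\gamma)$. For large $K$, with probability at least $1-\exp(-K^{\gamma/2})$, we have $\max_c h_c\ge ab\beta$ and*

$$\min_y\ \beta^{-2}\ln\sum_{c\ne y}e^{\beta h_c}\ge\varphi(a)-C\gamma,$$

*where $C$ depends only on $R$.*

*Proof.* Let $\mathcal N$ count the coordinates with $h_c\ge ab\beta$. Its mean satisfies $m\ge K^{1-b^2}/(C\beta)\ge K^\gamma/(C\beta)$. The cited inequality with $p=R^2/\gamma^2$ gives

$$\mathbb Ee^{-\mathcal N}\le\big(1-(1-e^{-p})m/K\big)^{K/p}\le e^{-m/(2p)}.$$

Hence $\mathcal N\ge m/(4p)$ except with probability $e^{-m/(4p)}$. After any one coordinate is removed, the normalized log-sum is still at least $ab+(1-b^2)/2-o(1)\ge\varphi(a)-C\gamma$. ∎

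**Lemma 2.** *Let $S$ be a stack of $K\times d$ matrices whose Gram matrix is banded with fixed coefficients. Let $B$ be a block of $S$ with $\|B\|=1$. For $x\sim N(0,I_d)$ and $y=\operatorname{argmax}Bx$, put*

$$\zeta=\sup_V\big|\xi(Vx,y)-\varphi(\|V\|)+\langle V,B\rangle\big|,$$

*where $V=\Lambda S$ and $\Lambda$ ranges over banded block rows with $\|\Lambda\|_{\rm op}\le R$. Then $\mathbb E\zeta^2\to0$ and $\mathbb E(Bx)_y/\beta\to1$.*

*Proof.* The expression inside the supremum is Lipschitz in the finitely many coefficients of $\Lambda$. Its Lipschitz constant is at most $C(1+\max_j\|(I\otimes P_j)Sx\|_\infty/\beta)$, which has bounded moments. It is therefore enough to prove convergence in probability for fixed coefficients.

Let $h=Vx$ and $a=\|V\|$. The case $a=0$ is immediate. Otherwise put $b=\max(1,a)$. We have $(\sum_c e^{\beta h_c})^{1/b}\le\sum_c e^{\beta h_c/b}$, so Markov's inequality gives

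$$\beta^{-2}\ln\sum_ce^{\beta h_c}\le \frac b2+\frac{a^2}{2b}+o(1)=\varphi(a)+o(1).$$

Lemma 1 gives the matching lower bound with class $y$ removed. Together with a union bound, it also gives $(Bx)_y/\beta\to1$.

For each $c$, the Gaussian variable $z_c=h_c-\langle V,B\rangle(Bx)_c$ is independent of $(Bx)_c$, because banded matrices have constant diagonal. The probability that some $c$ has both $(Bx)_c\ge(1-\gamma')\beta$ and $|z_c|\ge\gamma\beta$ is thus at most $2\exp(\beta^2(\gamma'-\gamma^2/C))$. Taking $\gamma'$ small shows that $z_y/\beta\to0$. Hence $h_y/\beta\to\langle V,B\rangle$. ∎

### A.3 The training set

Fix a constant $R\ge1$. In the proofs of the theorems it is chosen in terms of the fixed parameters and $t_0$ or $\nu$.

Let $\zeta_\tau$ be given by Lemma 2 with $S=(\hat\Sigma;O;Z)$, $B=\hat\Sigma_\tau$ and radius $2R$. Its law depends only on the Gram matrix of $S$. Put $\delta=\max_\tau(\mathbb E\zeta_\tau^2)^{1/2}$, which tends to zero.

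We reserve a fraction $\delta$ of the coordinates of $x_\perp$. From now on $Z$ is built from the other coordinates and multiplied by $(1-\delta)^{-1/2}$, again with exact Gram matrix. This moves $Z$ by $o(1)$ and leaves the coefficients of both reduced flows unchanged. It suffices to prove the theorems for this $Z$.

The next lemma is uniform in the weights, so it applies to a student that depends on the data.

**Lemma 3.** *For each task, with probability tending to one, the following hold.*

*(a) For all $V$, $\operatorname{avg}\|Vx_\mu\|_\infty^2\le C\beta^2\|V\|_{\rm row}^2$. Consequently,*

$$\operatorname{avg}|\xi_\mu(W)-\xi_\mu(W')|^2\le C\|W-W'\|_{\rm row}^2,\qquad |\langle\Gamma_\tau,V\rangle|\le C\|V\|_{\rm row}.$$

*(b) We have $\operatorname{avg}\xi_\mu(W)\ge f_\tau(W)-o(1)$, uniformly over $W$ such that $\|W_\tau\|_{\rm op}\le R$ and the row norms of $W_\tau$ agree up to $o(1)$.*

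*Proof.* Write $n=n_\tau$, so that $Kd\le C\beta^2n$.

(a) Fix an assignment of examples to classes, and let $X_c$ collect the inputs assigned to $c$. The function $(\sum_c\|X_c\|_{\rm op}^2)^{1/2}$ is 1-Lipschitz in the inputs and has mean at most $(3Kd+2n)^{1/2}$. It exceeds its mean by $2\beta\sqrt n$ with probability at most $e^{-2\beta^2n}$. Take a union bound over the $K^n=e^{\beta^2n/2}$ assignments. Given $V$, assign each example to a class maximizing $|(Vx_\mu)_c|$.

(b) We first treat the log-sum part of $\xi_\mu$. By (a), we may shrink the rows to have exactly equal norms. Such matrices have a $\gamma$-net in $\|\cdot\|_{\rm row}$ of cardinality $(C/\gamma)^{Kd}=e^{O(\beta^2n)}$.

For a net point with row norm at least $\gamma$, the conclusion of Lemma 1 fails on more than $\gamma^2n$ examples with probability at most $2^n\exp(-\gamma^2nK^{\gamma/2})$. For large $K$ this survives the union bound. By (a) and Cauchy–Schwarz, the failing examples cost at most $C\gamma$ in the average. Net points with row norm below $\gamma$ are compared with the zero matrix using (a). The average log-sum is thus at least $\varphi(\|W_\tau\|)-C\gamma$, and $\gamma$ is arbitrary.

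The linear part of $\operatorname{avg}\xi_\mu$ is $-\langle W_\tau,\frac{K-1}{\beta}\operatorname{avg}\bar e_{y_\mu}x_\mu^\dagger\rangle$. In the second argument, the $x_\perp$ components contribute $Z_\tau+o(1)$. The other components converge, as $d\to\infty$, to $(1-1/K)$ times the matrix $\widetilde M$ with rows $\mathbb E[x\mid y=c]/\beta$.

Every class has probability $1/K$. For a unit vector $v$, Jensen's inequality gives

$$\beta\,v\cdot\mathbb E[x\mid y=c]\le\ln\big(K\,\mathbb Ee^{\beta v\cdot x}\big)=\beta^2 .$$

So $\|\widetilde M\|_{\rm row}\le1$. Lemma 2 gives $\langle\widetilde M,\hat\Sigma_\tau\rangle\to1$. Hence $\|\widetilde M-\hat\Sigma_\tau\|\to0$. ∎

Let $\mathcal V_R$ be the set of matrices $\Lambda M+\Lambda'O$ with $\Lambda,\Lambda'$ banded and of operator norm at most $R$. On this set the lower bound is attained. Late in training, rare examples can dominate the gradient, so we also construct a small correction that repairs them.

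**Lemma 4.** *(a) For each task, $\operatorname{avg}\sup_{V\in\mathcal V_R}|\xi_\mu(V)-f_\tau(V)|^2\to0$.*

*(b) There are numbers $\gamma_K\to0$ and a matrix $U$, with $\|U\|\to0$ and rows orthogonal to those of $M$ and $O$, such that for each task and every fixed $\nu$,*

$$\operatorname{avg}\sup_{V,Q}\big[\xi_\mu(V+QU)-f_\tau(V)-\gamma_K\big]_+=o(K^{-\nu}).$$

*Here $V\in\mathcal V_R$, and $Q$ is banded and symmetric with $R^{-1}I\preceq Q\preceq RI$ on $H^T$.*

*Proof.* We use one step of Gaussian conditioning, as in [18]. Let $G$ be a $d'\times n$ standard Gaussian matrix, with $d'$ proportional to $n$. Let $D$ be independent of $G$, with a fixed number of rows and $\|D\|_F^2=O(n)$. Put $F=DG^\dagger/d'$. Then

$$FF^\dagger=DD^\dagger/d'+o_d(1),\qquad \|FG-D-F\widetilde G\|_F=o_d(1)\sqrt n, \tag{8}$$

where $\widetilde G$ is standard Gaussian and independent of $(D,F)$.

To see this, let $\pi$ project onto the row space of $D$. Take $\widetilde G=G(I-\pi)+G'\pi$, with $G'$ an independent copy of $G$. Both claims follow from $\pi G^\dagger G\pi/d'=\pi+o_d(1)$ and the boundedness in probability of $\|FG'\pi\|_F$. Since $\xi$ is Lipschitz in $h$, the error in (8) changes the averages below by $o_d(1)$, and we omit it.

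(a) Let $G$ contain the unreserved coordinates of $x_\perp$ for all examples. For an example $\mu$ of task $\tau$, let column $\mu$ of $D$ be $\sqrt{1-\delta}\,\beta\sigma_\tau^2\bar e_{y_\mu}$ in block $\tau$, and zero elsewhere. Then $F=Z+o_d(1)$.

By (8), subtracting this column from $Zx_\mu$ turns the vectors $(\hat\Sigma x_\mu;Ox_\mu;Zx_\mu)$ into independent copies of the vector $Sx$ of Lemma 2. Let $\zeta_\mu$ be the corresponding copies of $\zeta_\tau$.

For $V=\Lambda M+\Lambda'O$, the subtracted column contributes $\sqrt{1-\delta}\,\sigma_\tau^2\Lambda_{\tau\tau}e_{y_\mu}$ to $V_\tau x_\mu/\beta$. By A.1, its $y_\mu$ entry is $\langle V_\tau,Z_\tau\rangle+o(1)$ and its other entries are $O(K^{-1/2})$. Therefore

$$|\xi_\mu(V)-f_\tau(V)|\le\zeta_\mu+o(1), \tag{9}$$

with a deterministic $o(1)$ that is uniform in $\mu$ and $V$. The law of large numbers proves (a).

(b) Now let $G$ contain the reserved coordinates, which are independent of the labels and of the $\zeta_\mu$. Let column $\mu$ of $D$ be $\beta R\zeta_\mu\bar e_{y_\mu}$ in block $\tau$, and take $U=F$. By (8) and the transitivity of $\mathcal G$, the matrix $UU^\dagger$ tends as $d\to\infty$ to the block diagonal matrix with blocks

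$$\frac{R^2\,\mathbb E\zeta_\tau^2}{\sigma_\tau^2\delta}\,P\preceq C\delta P.$$

So $\|U\|\to0$. Moreover, $Ux_\mu$ is column $\mu$ of $D$ plus a Gaussian vector $g_\mu$ of covariance at most $C\delta I$.

For $c\ne y$, the constant diagonal of $Q_{\tau\tau}$ gives

$$(Q_{\tau\tau})_{yy}-(Q_{\tau\tau})_{cy}=\tfrac12(e_y-e_c)^\dagger Q_{\tau\tau}(e_y-e_c)\ge1/R .$$

The column of $D$ therefore lowers $\xi_\mu$ by at least $\zeta_\mu$, which cancels the first term in (9). The vector $g_\mu$ raises $\xi_\mu$ by at most $C\max_j\|(I\otimes P_j)g_\mu\|_\infty/\beta$. The expected excess of this quantity over $\delta^{1/4}$ is at most $CK\exp(-c\beta^2/\sqrt\delta)$, which is $o(K^{-\nu})$ for every $\nu$. Let $\gamma_K$ be $\delta^{1/4}$ plus the $o(1)$ in (9). ∎

### A.4 The student inherits the symmetry

**Lemma 5.** *Fix $K$ and $t_1$. Uniformly for $t\le t_1$, the layers $W^{(l)}(t)$ with $l\ge2$, and the Gram matrix of $(W^{(1)}(t);\hat\Sigma;O;Z)$, are within $o_d(1)$ of banded matrices. For exchangeable tasks, these layers and the $TK\times TK$ blocks of this Gram matrix are within $o_d(1)$ of combinations of the modes $\Pi_i$.*

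*Proof.* In this proof constants may depend on $K$ and $t_1$. Let $X$ and $Y$ be the matrices of all $n$ inputs and one-hot labels. With probability tending to one, $\|X\|_{\rm op}\le C\sqrt n$. On this event the weights stay bounded, because gradient flow satisfies

$$\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0)). \tag{10}$$

The block $\Gamma_\tau$ is a constant multiple of $(\operatorname{softmax}(\beta W_\tau X_\tau)-Y_\tau)X_\tau^\dagger/n_\tau$. The vector field is thus Lipschitz in $(\theta,X/\sqrt n,Y/\sqrt n)$ for the Frobenius norm. By Grönwall's inequality, the matrices in the lemma are Lipschitz in $(t,X/\sqrt n,Y/\sqrt n)$, apart from the $o_d(1)$ adjustment of $Z$. It suffices to treat one value of $t$.

Write $x=x_\parallel+x_\perp$. The component $x_\parallel$ has bounded dimension and determines the label. Given all the $x_\parallel$, Gaussian concentration, applied to a Lipschitz extension, shows that our matrices fluctuate by $o_d(1)$.

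For two independent draws, the empirical laws of $(x_\parallel,e_y)$ in each task have the same limit in quadratic Wasserstein distance. After the examples are reordered, the two draws differ by $o_d(1)\sqrt n$ in Frobenius norm. Reordering affects neither the flow nor the law of the $x_\perp$. Two independent runs therefore agree up to $o_d(1)$, so our matrices are within $o_d(1)$ of deterministic ones.

Let $g\in\mathcal G$ act on every block. It preserves the Gram matrix of $(\hat\Sigma;O)$. Hence there is an orthogonal matrix $R_g$, equal to the identity off the row space of this stack, with $g\hat\Sigma=\hat\Sigma R_g$ and $gO=OR_g$.

Replacing each $x$ by $R_gx$ preserves the law of the data and permutes the labels by $g$. It sends $Z$ to $gZ$. It sends the trajectory to $gW^{(1)}R_g^\dagger$ and $gW^{(l)}g^\dagger$, since this transformation fixes the initialization. The laws of our matrices are thus invariant under conjugation by $g$. Averaging their deterministic approximations over the finite group makes them banded.

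For exchangeable tasks, the same argument applies to permutations of the tasks. The banded matrices that commute with these are the combinations of the $\Pi_i$. ∎

### A.5 Proof of Theorem 1

By Lemma 3(a), $\mathcal L(\theta(0))\le C$. Then (10), Lemma 5 and (7) bound all layers in operator norm on $[0,t_0]$, uniformly in $K$. With $\Delta=\theta-\theta^*$, they also give $\|\Delta^{(l)}\|_{\rm op}\le C\|\Delta\|+o(1)$.

Let $\Gamma^*$ be the subgradient of $\sum_\tau[f_\tau]_+$ at $W^*$ that drives the reduced flow. It is bounded. Expanding the product of the layers about $\theta$ and about $\theta^*$ gives

$$\frac12\frac{d}{dt}\|\Delta\|^2=-\langle\Gamma,W-W^*+\mathcal R\rangle+\langle\Gamma^*,W-W^*+\mathcal R^*\rangle .$$

The remainders $\mathcal R,\mathcal R^*$ have operator norm at most $C\|\Delta\|^2+o(1)$. By Lemma 3(a), their contribution obeys a bound of the same form.

For the main terms, $\mathcal L$ is convex in $W$. Apply Lemma 3(b) and Jensen's inequality at $W$, and Lemma 4(a) at $W^*$:

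$$\begin{aligned}\langle\Gamma,W-W^*\rangle&\ge\mathcal L(W)-\mathcal L(W^*)\\&\ge\sum_\tau\big([f_\tau(W)]_+-[f_\tau(W^*)]_+\big)-o(1)\\&\ge\langle\Gamma^*,W-W^*\rangle-o(1).\end{aligned}$$

So $\frac{d}{dt}\|\Delta\|^2\le C\|\Delta\|^2+o(1)$, and Grönwall's inequality gives $\|\Delta\|\to0$.

By Lemma 5 and (7), we also have $\|W-W^*\|_{\rm row}\to0$. Lemmas 3(a) and 4(a) now give the training loss in (3).

For a fresh input, $\mathbb E\|(W-W^*)x\|_\infty=o(\beta)$, so the test loss may be evaluated at $W^*$. Apply Lemma 2 with $S=(\bar W;\hat\Sigma;O;Z)$ and $B=\bar W_\tau$. This gives

$$\beta^{-2}\mathcal L_\tau^{\rm test}=\big[\varphi(\|W_\tau^*\|)-\langle W^*_\tau,\bar W_\tau\rangle\big]_++o(1).$$

The expression in brackets is nonnegative because $\varphi(a)\ge a$. Finally, $2\varphi(a)=1+a^2-(a-1)_+^2$ turns this into (3). ∎

## B Training Aligned Dynamics

We prove Theorem 2. Averages now run over the examples of all tasks, and $f=T^{-1}\sum_\tau f_\tau$. Thus $\Omega=\operatorname{avg}\omega_\mu$ and $\Gamma=T\operatorname{avg}\omega_\mu\nabla\xi_\mu$. The function $f$ is convex with Lipschitz gradient. Call a matrix *aligned* if it is a linear combination of the $\Pi_iM$ and $\Pi_iO$. On aligned matrices all the $f_\tau$ coincide.

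**Step 1: the reduced flow.** Substitution shows that (4) is the gradient flow of $Tf$, with layers

$$W^{(1)}=\sum_i\Pi_i\big(u_iM/\sqrt{\lambda_i}+v_iO\big),\qquad W^{(l)}=\sum_iw_i\Pi_i\quad(l\ge2).$$

We have $0<v_i\le\varepsilon$. Also $u_i'>0$ whenever $u_i$ lies between zero and a small positive constant. So the $u_i$ are nonnegative, and the $w_i$ are bounded away from zero on the whole interval of existence.

Next, $\|\nabla_Wf_\tau\|\ge\|M_\tau\|-1=\sqrt{1+\sigma^2}-1$. The dissipation in the first layer alone therefore gives $df^\circ/ds\le-c$. If the interval is infinite, then $f^\circ\to-\infty$. If it is finite and $f^\circ$ were bounded below, the energy inequality would keep the weights bounded, contradicting maximality.

**Step 2: localization.** Fix $s_1>s_\nu$ in the interval of existence. Let $\Pi$ project $\mathbb R^d$ onto the row space of $(M;O)$. For the true student, put $N=W^{(1)}(I-\Pi)$. By Lemma 5, up to $o_d(1)$,

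$$W^{(1)}\Pi=\sum_i\Pi_i\big(\hat u_iM/\sqrt{\lambda_i}+\hat v_iO\big),\qquad NN^\dagger=\sum_i\hat z_i^2\Pi_i .$$

Here $\hat u_i,\hat v_i$ are defined by orthogonal projection onto the aligned matrices. Terms of size $o_d(1)$ remain negligible after multiplication by any function of $K$, so we omit them.

Let $c_0>0$ be less than half the minimum of the $w_i$ on $[0,s_1]$. Let $t_1$ be the first time at which one of the following occurs:

- $t=K^\nu$;
- $s(t)=s_1$;
- $\|N\|+|(\hat u,\hat v)(t)-(u,v)(s(t))|=c_0$.

Gradient flow preserves the identities $W^{(l+1)\dagger}W^{(l+1)}=W^{(l)}W^{(l)\dagger}$, which hold at initialization [1, 20]. By Lemma 5, for $t\le t_1$ every upper layer therefore equals $\sum_i\hat w_i\Pi_i$, where $\hat w_i=(\hat u_i^2+\hat v_i^2+\hat z_i^2)^{1/2}$. The signs are fixed by continuity, since $\hat w_i$ stays away from zero. Hence

$$W=V+QN,\qquad Q=\sum_i\hat w_i^{L-1}\Pi_i,\qquad V=W\Pi .$$

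The matrix $V$ is aligned. Lemmas 3 and 4 apply on $[0,t_1]$ with $R$ independent of $K$.

**Step 3: the main inequality.** Write $\mathrm{err}$ for any nonnegative function whose integral over $[0,t_1]$ is $o(1)$. Examples are $o(1)\Omega$ and $o(K^{-\nu})$. Define

$$\chi=\operatorname{avg}\omega_\mu\xi_\mu(W)-\Omega f(V),\qquad \psi=T^{-1}\langle\Gamma,Q(N-U)\rangle,$$

with $U$ from Lemma 4(b).

The weight $\omega_\mu$ is an increasing function of $\xi_\mu$. Chebyshev's association inequality and Lemma 3(b) give

$$\operatorname{avg}\omega_\mu\xi_\mu\ge\Omega\operatorname{avg}\xi_\mu\ge\Omega\,(f(W)-o(1)).$$

Projection by $\Pi$ preserves $\langle W_\tau,M_\tau\rangle$ and does not increase $\|W_\tau\|$. So $f(W)\ge f(V)$, and $\chi\ge-\mathrm{err}$.

Let $\Delta$ be aligned with $\|\Delta\|\le1$. Convexity of each $\xi_\mu$ gives

$$T^{-1}\langle\Gamma,W-(V+\Delta+QU)\rangle\ge\operatorname{avg}\omega_\mu\big(\xi_\mu(W)-\xi_\mu(V+\Delta+QU)\big).$$

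Since $\omega_\mu\le1$, Lemma 4(b) turns this into

$$\psi-T^{-1}\langle\Gamma,\Delta\rangle\ge\chi+\Omega\big(f(V)-f(V+\Delta)\big)-\mathrm{err}. \tag{11}$$

**Step 4: alignment.** Taking $\Delta=0$ gives $\psi\ge\chi-\mathrm{err}\ge-\mathrm{err}$. We have $\dot W^{(1)}=-Q\Gamma$ and $U\Pi=0$, so

$$\frac12\frac{d}{dt}\|N-U\|^2=-T\psi .$$

Recall that $N(0)=0$ and $\|U\|\to0$. Integration gives $\sup_{t\le t_1}\|N\|\to0$ and $\int_0^{t_1}\psi\le o(1)$. Together with the lower bounds on $\psi$ and $\chi$, this yields

$$\int_0^{t_1}(|\psi|+|\chi|)\,dt\to0. \tag{12}$$

**Step 5: the equations of motion.** Let $\Delta_0$ be one of the $\Pi_iM$ or $\Pi_iO$, scaled to unit norm. Use (11) with $\Delta=\pm h\Delta_0$, where $0<h\le1$. By (12) and the Lipschitz continuity of $\nabla f$,

$$\big|\langle\Gamma-T\Omega\nabla f(V),\Delta_0\rangle\big|\le Ch\,\Omega+\mathrm{err}/h .$$

Since $\int_0^{t_1}\Omega\le s_1$ and $h$ is arbitrary, the left side has integral $o(1)$.

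Now $T\nabla f(V)=V/\max(1,\|V_\tau\|)-M$, and $\hat z_i\to0$ by Step 4. Projecting $\dot W^{(1)}=-Q\Gamma$ onto each $\Delta_0$ shows that the derivative of $(\hat u,\hat v)$ is $\Omega$ times the right side of (4), up to $\mathrm{err}$. That vector field is Lipschitz on the region fixed in Step 2. Grönwall's inequality gives

$$(\hat u,\hat v)(t)-(u,v)(s(t))\to0\quad\text{uniformly on }[0,t_1].$$

With probability tending to one, the third stopping condition therefore does not occur. By (7), $\|W(t)-W^\circ(s(t))\|_{\rm row}\to0$, and (3) follows as in A.5.

**Step 6: the clock.** By Lemmas 3(a) and 4(a), at least half of the examples satisfy $\xi_\mu\ge f^\circ(s(t))-o(1)$. Hence

$$\Omega\ge K^{\min(0,\,2f^\circ(s(t)))-o(1)}.$$

Fix $s'<s_\nu$. While $s(t)\le s'$, this gives $\Omega\ge K^{-\nu+c}$ for some $c>0$. So the clock passes $s'$ before time $K^\nu$.

Conversely, $\xi_\mu\ge\beta^{-2}\ln\omega_\mu$. Jensen's inequality then gives

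$$\chi\ge\Omega\big(\beta^{-2}\ln\Omega-f(V)\big).$$

Fix $s'\in(s_\nu,s_1)$, and write $2f^\circ(s')=-\nu-2c$ with $c>0$. Whenever $s(t)\ge s'$, either $\Omega\le K^{-\nu-c}$ or $\chi\ge c\,\Omega/4$. Beyond $s'$, the clock can therefore advance by at most $K^{-c}+(4/c)\int|\chi|$. This is $o(1)$ by (12).

Thus $s(t_1)\to s_\nu<s_1$, and $t_1=K^\nu$ with probability tending to one. This proves Theorem 2. ∎

## C Multitask Benefit

We prove Theorem 3. By Theorem 2, each optimal test loss divided by $\ln K$ converges to

$$\min_{s\le s_\nu}\big\{2\varphi(a)-2\langle W^\circ_A,\bar W_A\rangle\big\}. \tag{13}$$

Suppose $W_A^\circ$ has norm $a$ and cosine $\rho\in(0,1)$ with $\bar W_A$. The expression in braces is then $2\varphi(a)-2a\rho$. Its unique minimum over $a$ is $1-\rho^2$, attained at $a=\rho$.

**Part 1.** The baseline has one mode, with $\lambda=1+\sigma^2$. We have $v\le\varepsilon$ and $u'\ge(\sqrt\lambda-1)w^{L-1}$. As $\varepsilon\to0$, the trajectory therefore traces the ray $aM_A/\sqrt\lambda$. On this ray $\rho=\eta_A/\sqrt\lambda$ and $f^\circ=\varphi(a)-a\sqrt\lambda$.

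At $a=\rho$ we have $2f^\circ=1+\rho^2-2\eta_A>-1\ge-\nu$. So the optimum is reached within the horizon, and its value is $1-\rho^2=\mathcal E$. If $\eta_A=1$, then $2f^\circ=-\mathcal E$ at the optimum, which identifies the time exponent.

**Part 2.** Joint training has two modes of equal weight: the sum and the difference of the tasks. They satisfy

$$\lambda_\pm=1+\sigma^2\pm\eta_Aq,\qquad \langle W_A^\circ,\bar W_A\rangle=\sum_\pm\frac{\eta_A\pm q}{2\sqrt{\lambda_\pm}}\,w_\pm^{L-1}u_\pm .$$

So (13) depends on task $B$ only through $q$. Solutions of (4) depend continuously on $q$. So does $s_\nu$, because $f^\circ$ is strictly decreasing. This gives continuity. At $q=0$, both modes solve the baseline equation and the overlap equals the baseline overlap. Hence $m_\varepsilon(0)=0$.

**Part 3.** Now $\lambda_+>\max(2,\lambda_-)$. Since $w_+^L\le\sqrt2\,a$, equation (4) gives

$$u_+'\ge\big(\sqrt{\lambda_+}-\sqrt2\big)\,w_+^{L-1}. \tag{14}$$

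We claim that $u_-\to0$ as $\varepsilon\to0$, uniformly until $u_+$ reaches any fixed level $u_1$. Put

$$I(u)=\int_0^u(z^2+\varepsilon^2)^{-(L-1)/2}\,dz .$$

Since $u_-\ge0$ and $v_-\le\varepsilon$, we have $\frac{d}{ds}I(u_-)\le\sqrt{\lambda_-}$.

Fix a small $h>0$, and let $\varepsilon<h$. While $u_+\le h$, equation (4) gives $u_+'\ge(\sqrt{\lambda_+}-Ch)w_+^{L-1}$ and $|(\ln v_+)'|\le Ch\,u_+'$. Therefore $v_+\ge(1-Ch)\varepsilon$, and $\frac{d}{ds}I(u_+)\ge\sqrt{\lambda_+}-Ch$. Choose $h$ so that

$$\vartheta=\frac{\sqrt{\lambda_-}}{\sqrt{\lambda_+}-Ch}\in(0,1).$$

When $u_+$ reaches $h$, we have $I(u_-)\le\vartheta I(h)$. By (14), $u_+$ then reaches $u_1$ within a further time bounded independently of $\varepsilon$. Up to that moment,

$$I(u_-)\le\vartheta I(h)+C(h,u_1).$$

Because $L\ge2$, $I(h)\to\infty$ as $\varepsilon\to0$. For each fixed $h'\in(0,h)$, the difference $I(h)-I(h')$ stays bounded. Hence $u_-<h'$ for small $\varepsilon$, which proves the claim.

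It follows that $W_A^\circ$ traces the ray $a(M_A+M_B)/\sqrt{2\lambda_+}$. On this ray,

$$\rho=\frac{\eta_A+q}{\sqrt{2\lambda_+}}\in(0,1),\qquad f^\circ=\varphi(a)-a\sqrt{\lambda_+/2}.$$

Since $\lambda_+>2$, $f^\circ$ tends to $-\infty$ along the ray. A large enough $u_1$ therefore covers all $s\le s_\nu$. At $a=\rho$ we have $2f^\circ=1+\rho^2-(\eta_A+q)>-1\ge-\nu$, so this point lies within the horizon. Thus (13) tends to $1-\rho^2$. Subtracting this from $\mathcal E$ gives (5).

The derivative of (5) in $q$ has the sign of $2+2\sigma^2+\eta_Aq-\eta_A^2$, which is positive. Finally, put $z=q/\eta_A$. Clearing denominators shows that (5) is positive exactly when $z^2+2\mathcal Ez-1>0$. This is (6). ∎
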